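# For Almost Every Multivariable Plant, the Center-Stable Manifold of Single-Hidden-Layer LQR Training Has No Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Write the gain of a linear quadratic regulator (LQR) as a linear neural network with one hidden layer. Gradient flow then reaches the optimal gain from every stabilizing initialization outside a null set, the center-stable manifold of the saddles. For stable scalar plants this set is given by a linear equation, and de Oliveira, Siami and Sontag asked for a characterization in general. This paper shows that, generically, none exists in closed form. Consider plants with $n$ states and $m$ inputs, and any width $\kappa\ge\max(2,\min(m,n))$. The set is not definable in $\mathbb R_{\mathrm{an,exp}}$ for almost every plant with $m,n\ge2$, and for almost every stable plant with $\min(m,n)=1<\max(m,n)$. This excludes every finite formula built from algebraic operations, exponentials, logarithms, analytic functions on compact boxes, and quantifiers. The obstruction is an infinite sequence of resonances along an unbounded family of saddles. The paper also shows that, for a full-rank input matrix, the set is either empty or has Hausdorff codimension exactly $\kappa-\min(m,n)+1$.

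## 1 Introduction

Gradient methods solve the LQR problem although its cost is not convex in the gain [8, 9]. De Oliveira, Siami and Sontag [1] studied what happens when the gain is replaced by a product $K_2K_1$ and both factors are trained. The factorization creates saddles. They proved that every trajectory converges, and that the set $\mathcal W$ of initializations attracted to saddles has measure zero. For a stable scalar plant with positive input coefficient, they found that $\mathcal W$ is the subspace $K_1=K_2^\top$, and they used the distance to it in a robustness estimate.

They left the characterization of $\mathcal W$ in higher dimensions open, and pointed out that the saddles form unbounded sets that are hard to describe. The same scalar picture had been obtained for regression in [2], and it was extended to proper analytic scalar costs in [3].

For matrix problems there are two kinds of partial answer. The conserved imbalance gives explicit sufficient conditions for avoiding $\mathcal W$ [4], most recently the spectral gap condition of Zhang and Peyré [5]. For least-squares costs, initializations with zero or isotropic imbalance allow a more explicit analysis [6, 7]. None of these works decides whether an exact description of $\mathcal W$ exists.

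This paper shows that the scalar formula is an exception. For almost every non-scalar plant that has saddles, and every width $\kappa\ge\max(2,\min(m,n))$, the set $\mathcal W$ is not definable in $\mathbb R_{\mathrm{an,exp}}$. Thus no closed-form sufficient condition for convergence can also be necessary, even if it is tailored to a known plant. The size of $\mathcal W$, in contrast, can be found exactly.

The proof follows a saddle as its imbalance $c$ tends to $\infty$ or to $0$. The Taylor coefficients of $\mathcal W$ at this saddle are algebraic functions of $c$. A closed form would keep their complex poles away from both ends of the family. We show that generically the poles accumulate at one end.

Several ingredients are classical. Resonant denominators were used as an obstruction by Poincaré [13], and the passage from one example to generic divergence is in the spirit of Pérez-Marco [14]. Testing a power series along curves is an idea found in Abhyankar and Moh [15]. The link between divergent series and definability is due to van den Dries, Macintyre and Marker [12].

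Section 2 gives the background, and Section 3 states the main results. Section 4 reduces non-definability to two propositions about poles. Section 5 concludes, and the proofs are in the appendices.

## 2 Theoretical background

### 2.1 The LQR problem as policy optimization

A *plant* is a tuple $(A,B,Q,R)$ with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ of full rank $r:=\min(m,n)$, $(A,B)$ controllable, and $Q,R\succ0$. "Almost every" refers to Lebesgue measure on these tuples.

Let $\mathcal K$ be the set of gains $K$ for which $A+BK$ is Hurwitz. For $K\in\mathcal K$, define $P_K$ and $L_K$ by

$$
\begin{aligned}
(A+BK)^\top P_K+P_K(A+BK)+Q+K^\top RK&=0,\\
(A+BK)L_K+L_K(A+BK)^\top+I&=0 .
\end{aligned}\tag{1}
$$

The cost $J(K)=\operatorname{trace}P_K$ is analytic on $\mathcal K$ and has compact sublevel sets. Its only critical point is the optimal gain $K^*=-R^{-1}B^\top P_{K^*}$ [9], which has rank $r$. Put $E_K=RK+B^\top P_K$. Subtracting the Lyapunov equations for two gains gives

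$$
J(K+\Delta)-J(K)=\operatorname{trace}\big[(2E_K^\top\Delta+\Delta^\top R\Delta)L_{K+\Delta}\big]. \tag{2}
$$

In particular, $\nabla J(K)=2E_KL_K$.

### 2.2 Overparameterization with one hidden layer

Let $\kappa\ge r$ and $\theta=(K_1,K_2)\in\mathbb R^{\kappa\times n}\times\mathbb R^{m\times\kappa}$. Set $F(\theta)=J(K_2K_1)$ on $\Theta=\{\theta:K_2K_1\in\mathcal K\}$. Hidden unit $j$ is the pair $(a_j,b_j)$, where $a_j^\top$ is row $j$ of $K_1$ and $b_j$ is column $j$ of $K_2$. With $G=\nabla J(K_2K_1)$, the gradient flow of $F$ is

$$
\dot a_j=-G^\top b_j,\qquad \dot b_j=-Ga_j . \tag{3}
$$

Every solution starting in $\Theta$ stays there and converges to a critical point [1, Theorem 1]. That theorem assumes $\kappa\ge\max(m,n)$. It also covers narrower networks, because a unit that starts at zero remains zero.

A *saddle* is a critical point with $G\ne0$. The *center-stable manifold* $\mathcal W$ is the set of initializations whose solutions converge to a saddle. We keep the name used in [1], although $\mathcal W$ need not be smooth everywhere.

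### 2.3 Closed-form descriptions

A set is *definable* in $\mathbb R_{\mathrm{an,exp}}$ [11] if it is described by a finite formula that uses:

- real constants, arithmetic and inequalities;
- the exponential function;
- restrictions to compact boxes of functions that are analytic near those boxes;
- Boolean operations and quantifiers over real variables.

This is what "closed form" means here. It covers eigenvalues, ranks, singular value decompositions, solutions of Lyapunov and algebraic Riccati equations, and minima of definable functions. It also covers fixed-time flow maps of analytic vector fields on compact boxes. We use one property.

**Fact 1** ([12, Corollary 5.5]). *Suppose that $f:(0,\varepsilon_0)\to\mathbb R$ is definable in $\mathbb R_{\mathrm{an,exp}}$ and has an asymptotic expansion $f(\varepsilon)\sim\sum_{l\ge0}f_l\varepsilon^l$ as $\varepsilon\to0^+$. Then the series has a positive radius of convergence.*

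## 3 The center-stable manifold of the saddles

Define
$$
J_\flat=\min\{J(K):K\in\mathcal K,\ \operatorname{rank}K<r\},\qquad \ell=\kappa-r+1,
$$
with $J_\flat=\infty$ if there is no such gain.

**Lemma 1.** *A point lies in $\mathcal W$ if and only if $F\ge J_\flat$ along its whole trajectory. If $J_\flat<\infty$ and $\bar K$ attains it, then there are orthonormal bases $(e_i)$ of $\mathbb R^n$ and $(f_i)$ of $\mathbb R^m$ in which*

$$
\bar K=\sum_{i=2}^r\sigma_if_ie_i^\top,\qquad \nabla J(\bar K)=\gamma f_1e_1^\top,\qquad \sigma_i,\gamma>0. \tag{4}
$$

The next lemma counts the unstable directions. It also shows that $\mathcal W$ cannot be avoided near the lowest saddles.

**Lemma 2.**

(a) *At every saddle, the Hessian of $F$ has at least $\ell$ negative eigenvalues.*

(b) *At a saddle with $F=J_\flat$ it has exactly $\ell$. Let $\Sigma$ be a sufficiently small sphere about this saddle in the corresponding eigenspace. Then $\Sigma\subset\{F<J_\flat\}$. Every continuous $\ell$-disk in $\Theta$ whose boundary is homotopic to $\Sigma$ within $\{F<J_\flat\}$ meets $\mathcal W$.*

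These lemmas give the sharp form of the measure-zero statement in [1].

**Theorem 1.** *For every plant and every $\kappa\ge r$, the set $\mathcal W$ is empty if $J_\flat=\infty$. Otherwise its Hausdorff dimension is $\kappa(m+n)-\ell$.*

For the dimensions simulated in [1], namely $m=3$, $n=5$ and $\kappa=10$, this is dimension $72$ in $\mathbb R^{80}$.

If $r=1$, then $J_\flat<\infty$ exactly when $A$ is Hurwitz. If $r\ge2$, then $J_\flat<\infty$ for almost every plant, since almost every plant is controllable from its first input. The main result therefore covers almost every non-scalar plant that has saddles.

**Theorem 2.** *Let $(m,n)\ne(1,1)$ and $\kappa\ge\max(r,2)$. Then $\mathcal W$ is not definable in $\mathbb R_{\mathrm{an,exp}}$*

- *for almost every plant, if $r\ge2$;*
- *for almost every plant with $A$ Hurwitz, if $r=1$.*

The width condition holds whenever $\kappa\ge\max(m,n)$, which is the setting of [1]. The theorem applies to each plant separately, so it also excludes formulas whose form or constants depend arbitrarily on the plant. The two excluded classes of plants must be excluded. For $m=n=1$, the set $\mathcal W$ is empty or linear [1, Proposition 2]. For $r=1$ and $A$ not Hurwitz, it is empty.

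## 4 Analysis of an unbounded family of saddles

Setting units to zero restricts (3) to an invariant linear subspace. It is thus enough to prove Theorem 2 for $\kappa=\max(r,2)$, which we assume from here on. When $r=1$ we take $m=1$. The case $n=1$ follows by exchanging the roles of $a_j$ and $b_j$.

Orthogonal changes of state and input coordinates preserve the flow, so we work in the bases (4). Let $\bar\theta$ be the saddle with
$$
(a_1,b_1)=(0,0),\qquad (a_j,b_j)=(e_j,\sigma_jf_j)\quad(2\le j\le r).
$$
If $r=1$, take $(a_2,b_2)=(e_2,0)$.

For $c>0$, let $S_c$ multiply $a_j$ by $\sqrt c$ and $b_j$ by $1/\sqrt c$, for all $j\ge2$. Then $F\circ S_c=F$, and each $S_c\bar\theta$ is a saddle at level $J_\flat$. Pulling (3) back by $S_c$ gives the following system near the fixed point $\bar\theta$:

$$
\dot a_1=-G^\top b_1,\quad \dot b_1=-Ga_1,\qquad
\dot a_j=-c^{-1}G^\top b_j,\quad \dot b_j=-c\,Ga_j\quad(j\ge2). \tag{5}
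$$

We name six of its coordinates:
$$
a_1\!\cdot e_1=x+\zeta,\quad b_1\!\cdot f_1=x-\zeta,\quad p=a_1\!\cdot e_2,\quad p'=b_1\!\cdot f_2,\quad q=a_2\!\cdot e_1,\quad q'=b_2\!\cdot f_1 .
$$
In the linearization at $\bar\theta$, unit 1 decouples from the others. It satisfies $\dot x=-\gamma x$ and $\dot\zeta=\gamma\zeta$, and its other coordinates have eigenvalue zero. We next split $\theta-\bar\theta$ into unstable coordinates $u$ and remaining coordinates $z$, and choose a parameter $s$.

**Case $r\ge2$.** Take $s=c$, $u=\zeta$ and $z=(x,y)$, where $y$ collects all other coordinates. The linearization has $\dot y=-M(c)y$, and the entries of $M(c)$ are combinations of $c$ and $c^{-1}$. Since $\ell=1$, Lemma 2 shows that the eigenvalues of $M(c)$ are nonnegative for $c>0$.

**Case $r=1$.** Let $h=\partial^2J/\partial K_{12}^2$ at $K=0$, and assume $h\ne0$. The only other nonzero part of the linearization is
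$$
\dot q=-\gamma q'/c,\qquad \dot q'=-c(\gamma q+hq').
$$
Define $s>0$ by $c=\gamma(s-s^{-1})/h$, and write
$$
q=(y_0/s-sv)/c,\qquad q'=y_0+v .
$$
The linearization becomes $\dot y_0=-\gamma sy_0$ and $\dot v=(\gamma/s)v$. Take $u=(\zeta,v)$. As $c\to\infty$, we have $s\to\infty$ if $h>0$, and $s\to0$ if $h<0$.

In both cases (5) has the form
$$
\dot z=-\widetilde Mz+\mathcal N_z(z,u),\qquad \dot u=\Lambda u+\mathcal N_u(z,u).
$$
Here $\Lambda$ is diagonal and positive, $\widetilde M$ has eigenvalues $\tilde\lambda_i\ge0$, and $\mathcal N$ vanishes to second order. A formal power series $u=\Psi(z)=O(|z|^2)$ defines an invariant graph exactly when

$$
\Lambda\Psi+D\Psi\,\widetilde Mz=D\Psi\,\mathcal N_z(z,\Psi)-\mathcal N_u(z,\Psi). \tag{6}
$$

On homogeneous polynomials of degree $d$, the left side is a linear operator with eigenvalues $\Lambda_{ii}+k\cdot\tilde\lambda>0$, where $k$ is a multi-index with $|k|=d$. The degree-$d$ part of the right side involves only lower-degree terms of $\Psi$. Hence (6) has a unique solution, and each of its coefficients is a rational function of $s$.

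**Proposition 1.** *Let $\varepsilon$ be $s$ or $1/s$, and suppose that $c>0$ for small $\varepsilon>0$. If $\mathcal W$ is definable in $\mathbb R_{\mathrm{an,exp}}$, then there is $\delta>0$ such that no coefficient of $\Psi$ has a pole in the complex punctured disk $0<|\varepsilon|<\delta$.*

The poles come from resonances. Unit 1 decays at the fixed rate $\gamma$, while other rates grow without bound along the family. When $c$ is continued to the complex plane, these rates meet infinitely many negative multiples of $\gamma$. The work lies in showing that the corresponding residues do not vanish.

**Proposition 2.** *Let $(m,n)\ne(1,1)$. For almost every plant with $J_\flat<\infty$, the bases in (4) can be chosen so that the following holds.*

- *If $r\ge2$, the poles of the coefficients of $\Psi$ accumulate at $s=0$ or at $s=\infty$.*
- *If $r=1$, then $h\neq0$ and the poles accumulate at both.*

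Theorem 2 follows. For $r\ge2$, Proposition 1 applies at both ends, and for $r=1$ it applies at one end. In either case definability would contradict Proposition 2.

## 5 Conclusions

With one hidden layer, the set of initializations from which LQR training fails has an exactly known dimension. For almost every non-scalar plant that has saddles, and at the widths of Theorem 2, it has no description in $\mathbb R_{\mathrm{an,exp}}$. The unbounded families of saddles, which [1] identified as a difficulty, are the source of the obstruction. For these plants, a closed-form robustness certificate must use a strict outer approximation of $\mathcal W$, such as those that come from the imbalance [4, 5].

Theorem 2 does not exclude descriptions of bounded pieces of $\mathcal W$ by analytic functions. It does not identify the exceptional plants, and it does not address deeper networks.

## Appendix A. Proofs for Section 3

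**Proof of Lemma 1.** At a saddle, $K_2^\top G=0$ and $GK_1^\top=0$ with $G\ne0$. Thus $\operatorname{rank}K_2<m$ and $\operatorname{rank}K_1<n$, so $F\ge J_\flat$. At any other critical point, $F=J(K^*)<J_\flat$. The first claim follows because $F$ decreases along trajectories.

Let $G=\nabla J(\bar K)$, which is nonzero because $\bar K\neq K^*$. If $\operatorname{rank}\bar K\le r-2$, all small rank-one perturbations of $\bar K$ would be feasible, and this would force $G=0$. Hence $\operatorname{rank}\bar K=r-1$.

Multiplying $\bar K$ on either side by matrices near the identity preserves its rank. Therefore $\bar K^\top G=0$ and $G\bar K^\top=0$. One of $\ker\bar K$ and $\ker\bar K^\top$ is a line, so $G$ has rank one. Singular value decompositions of $\bar K$ and $G$ now give (4). ∎

**Proof of Lemma 2.** (a) The Hessian at a saddle is the quadratic form
$$
\mathcal Q(\delta)=2\langle G,\delta K_2\,\delta K_1\rangle+\nabla^2J[\delta K,\delta K],\qquad \delta K=\delta K_2K_1+K_2\delta K_1 .
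$$
Choose unit vectors $e,f$ with $Ge=\gamma f$ and $G^\top f=\gamma e$, where $\gamma>0$. Let $\Pi$ be the orthogonal projection onto $\ker K_1^\top$. Consider the space $Y$ of variations $\delta K_1=\alpha e^\top$, $\delta K_2=f\beta^\top$ with
$$
\alpha\in\ker K_2,\qquad \beta+\Pi\alpha\in\ker K_1^\top\cap\operatorname{range}K_2^\top .
$$
Its dimension is
$$
(\kappa-\operatorname{rank}K_2)+(\operatorname{rank}K_2-\operatorname{rank}K_2K_1)\ge\ell .
$$

On $Y$ we have $\delta K=0$, so $\mathcal Q=2\gamma\,\alpha\cdot\beta=-2\gamma|\Pi\alpha|^2\le0$. The Hessian pairing of $\delta\in Y$ with the variation $(\beta e^\top,f\alpha^\top)$ equals $\gamma(|\alpha|^2+|\beta|^2)$. Hence $Y$ meets the kernel of the Hessian only at zero. It follows that $Y$ meets the span of the eigenvectors with nonnegative eigenvalues only at zero, which proves (a).

(b) Let $\Xi=K_2$ if $m\le n$, and $\Xi=K_1^\top$ otherwise. This matrix has size $r\times\kappa$. On $\mathcal Z=\{\operatorname{rank}\Xi<r\}$ we have $F\ge J_\flat$.

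At the given saddle, $\operatorname{rank}\Xi=r-1$, so $\mathcal Z$ is locally a submanifold of codimension $\ell$. The Hessian is nonnegative on its tangent space. Thus there are exactly $\ell$ negative eigenvalues, and their eigenspace is transverse to $\mathcal Z$. The flat disk bounded by $\Sigma$ meets $\mathcal Z$ once, transversally.

The singular part $\{\operatorname{rank}\Xi\le r-2\}$ of $\mathcal Z$ is empty or has codimension $2(\ell+1)$. Generic $\ell$-disks and their homotopies therefore miss it. So the mod 2 intersection number of an $\ell$-disk with $\mathcal Z$ depends only on the homotopy class of its boundary in the complement of $\mathcal Z$. For every disk in the statement, this number is $1$.

Suppose that such a disk missed $\mathcal W$. By Lemma 1 and compactness, the flow would carry it into $\{F<J_\flat\}$ in finite time, with its boundary staying in that set throughout. Its intersection number would then be $0$, a contradiction. ∎

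**Proof of Theorem 1.** If $J_\flat=\infty$, there are no saddles. Assume $J_\flat<\infty$.

We use the center-stable manifold theorem [16, Theorem III.7]. An equilibrium with $\iota$ unstable eigenvalues has a neighborhood in which every forward trajectory that stays there lies on one $C^1$ submanifold of codimension $\iota$. As in [10] and [1, Appendix A], cover the saddles by countably many such neighborhoods. Then $\mathcal W$ lies in the preimages of these submanifolds under the flow at integer times. Lemma 2(a) gives the upper bound on the dimension.

For the lower bound, take the saddle with units $(e_j,\sigma_jf_j)$ for $2\le j\le r$ and all other units zero. Translate the flat disk bounded by $\Sigma$ by any small vector orthogonal to it. Each translate meets $\mathcal W$, by Lemma 2(b). Hence an orthogonal projection of $\mathcal W$ contains an open subset of a space of dimension $\kappa(m+n)-\ell$. ∎

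## Appendix B. Proof of Proposition 1

Throughout, $\varepsilon>0$ is small. The letter $C$ denotes constants that are independent of $\varepsilon$ and of the degree $d$.

*Step 1: normalization.* Let $\mu$ be the smallest diagonal entry of $\Lambda$. The quantities $\mu^{-1}$ and $\|S_c^{\pm1}\|$ are $O(\varepsilon^{-C})$. So are the norms of the linear change to the coordinates $(z,u)$ and of its inverse. Since $F\circ S_c=F$, the function $F$ is holomorphic and bounded on a complex ball of radius $\varepsilon^C$ about $S_c\bar\theta$.

Take orthonormal eigencoordinates of the Hessian at $S_c\bar\theta$ and divide them by $\varepsilon^a$, where $a$ is a large fixed integer. In the resulting coordinates $(\hat z,\hat u)$, the flow (3) is
$$
\dot{\hat z}=-\widehat M\hat z+\mu\widehat{\mathcal N}_z,\qquad \dot{\hat u}=\Lambda\hat u+\mu\widehat{\mathcal N}_u .
$$
Here $\widehat M\succeq0$ is diagonal. The map $\widehat{\mathcal N}$ vanishes to second order and is bounded by $1$ on the complex unit ball.

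The left side of (6) is now a diagonal operator with entries at least $\mu$. By induction on the degree, each coefficient of the formal graph $\widehat\Psi$ is bounded as $\varepsilon\to0$. In the original coordinates, the degree-$d$ part of $\Psi$ therefore satisfies

$$
\Psi_d=O(\varepsilon^{-Cd}). \tag{7}
$$

*Step 2: trapped trajectories are close to the formal graph.* Suppose that a trajectory stays in the ball $|(\hat z,\hat u)|\le\varepsilon$. Put $w=\hat u-\widehat\Psi_{\le d}(\hat z)$, where $\widehat\Psi_{\le d}$ is the truncation at degree $d$. By (6),
$$
\dot w=\Lambda w+\mu\,O(\varepsilon|w|)+\mu\,O(\varepsilon^{d+1}),
$$
with implied constants depending on $d$. For small $\varepsilon$ this gives
$$
\tfrac{d}{dt}|w|\ge\mu\big(|w|/2-C_d\varepsilon^{d+1}\big).
$$
Since $w$ stays bounded, we must have $|w(0)|\le2C_d\varepsilon^{d+1}$.

*Step 3: nearby points of $\mathcal W$ are trapped.* The Łojasiewicz inequality [17] gives $\vartheta\in(0,1)$ such that $|\nabla F|\ge|F-J_\flat|^{1-\vartheta}$ near $\bar\theta$. Transporting it by $S_c$ gives
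$$
|\nabla F|\ge\varepsilon^C|F-J_\flat|^{1-\vartheta}\qquad\text{on }|(\hat z,\hat u)|\le1 .
$$
A trajectory in $\mathcal W$ has $F\ge J_\flat$ at all times. Its length before it leaves this ball is thus at most $\varepsilon^{-C}(F(\theta(0))-J_\flat)^\vartheta/\vartheta$. Consequently there is an integer $b$ such that every point of $\mathcal W$ with $|(\hat z,\hat u)|\le2\varepsilon^b$ satisfies the hypothesis of Step 2.

*Step 4: such points exist.* We have
$$
\varepsilon^{-2a}(F-J_\flat)=\tfrac12\hat z^\top\widehat M\hat z-\tfrac12\hat u^\top\Lambda\hat u+\mu\,O(|(\hat z,\hat u)|^3),
$$
and $\|\widehat M\|/\mu=O(\varepsilon^{-C})$. For a large integer $b'>b$, this expression is negative when $|\hat u|=\varepsilon^b$ and $|\hat z|\le\varepsilon^{b'}$. It is also negative when $\hat z=0$ and $0<|\hat u|\le\varepsilon^b$. By Lemma 2(b), the disk $|\hat u|\le\varepsilon^b$ over each such $\hat z$ meets $\mathcal W$.

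*Step 5: convergence.* Fix a large integer $k$, a vector $z_0$ with $|z_0|\le1$, and a component $i$ of $u$. Let $f(\varepsilon)$ be the infimum of $u_i$ over the points of $\mathcal W$ in the disk over $z=\varepsilon^kz_0$. If $\mathcal W$ is definable, so is $f$. Steps 2–4 give, for every $d$,
$$
f(\varepsilon)=\sum_{j=2}^d\varepsilon^{kj}\,\Psi_{j,i}(z_0;\varepsilon)+O(\varepsilon^{d+1-C}).
$$
By (7), if $k$ is large, the $j$-th summand is a rational function of $\varepsilon$ that is $O(\varepsilon^j)$. Hence $f\sim\sum_lf_l(z_0)\varepsilon^l$, where $f_l$ is a polynomial of degree at most $l$. Its homogeneous part of degree $j$ is the coefficient of $\varepsilon^{l-kj}$ in the Laurent series of $\Psi_{j,i}$.

By Fact 1, this series converges for each $z_0$. By Baire's theorem, there are a ball and a constant $\Gamma$ such that $|f_l|\le\Gamma^{l+1}$ on that ball for all $l$. Chebyshev's inequality for polynomials, applied in each variable, then bounds all coefficients of $f_l$ by $\Gamma_1^{l+1}$, with $\Gamma_1$ independent of $l$.

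Every coefficient of $\Psi$ therefore has a Laurent series that converges on $0<|\varepsilon|<1/\Gamma_1$. These coefficients are rational functions, so they have no poles there. ∎

## Appendix C. Proof of Proposition 2

### C.1 Parameters

In the bases (4), put
$$
A_c=A+B\bar K,\qquad W=P_{\bar K}^{-1},\qquad \omega=(A_c,W,R,\gamma,\sigma_2,\dots,\sigma_r).
$$
These data determine $\bar K$, $G=\nabla J(\bar K)$, $L=L_{\bar K}$, $E=E_{\bar K}$, and then the plant:

$$
E=\tfrac12GL^{-1},\qquad B=W(E-R\bar K)^\top,\qquad A=A_c-B\bar K . \tag{8}
$$

The matrix $Q$ is recovered from (1). By (2), the Taylor coefficients of $J-J(\bar K)$ at $\bar K$ depend only on $A_c,B,E,R$. They are rational functions of $\omega$, and they are regular whenever $A_c$ is Hurwitz. We let $\omega$ range over the whole vector space in which $W$ and $R$ are symmetric, including values that do not come from plants.

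It suffices to prove the conclusion for almost every $\omega$. To see this, let $\mathcal X$ be the manifold of tuples $(A_c,W,R,\bar K,G)$ with $A_c$ Hurwitz, $W,R\succ0$, $\operatorname{rank}\bar K=r-1$, $G\ne0$, $\bar K^\top G=0$ and $G\bar K^\top=0$. The pair $(\bar K,G)$ contributes dimension
$$
(r-1)(m+n-r+1)+(m-r+1)(n-r+1)=mn .
$$
Thus $\mathcal X$ has the dimension of the space of plants, and the smooth map given by (8) and (1) sends null sets to null sets.

Rotating normal forms gives a smooth surjection onto $\mathcal X$ from triples $(\omega,O_1,O_2)$, with $O_1,O_2$ orthogonal and $\omega$ in an open set. Consider the tuples all of whose normal forms lie in a given null set of $\omega$. Their preimage is null. By the theorems of Sard and Fubini, they form a null subset of $\mathcal X$. This proves the reduction.

### C.2 A quadratic limit

Take $W=0$, so that $B=0$ and $L_{\bar K+\Delta}=L$ in (2). Choose $A_c=-\operatorname{diag}(1/\eta,1,\dots,1)$ with $\eta>0$, and $R=I$, $\gamma=1$. If $r\ge2$, choose $\sigma_2=\sigma$ and $\sigma_j=0$ for $j>2$. Up to a constant, the cost is then

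$$
J(\bar K+\Delta)=\Delta_{11}+\frac\eta2\sum_i\Delta_{i1}^2+\frac12\sum_i\sum_{l\ge2}\Delta_{il}^2 . \tag{9}
$$

This formula extends to $\eta=0$. When $n=1$, its transpose is obtained from $A_c=-1$ and $R=\operatorname{diag}(\eta,1,\dots,1)$.

For (9), the system (5) has an invariant subspace in which units 1 and 2 have components only along $e_1,e_2,f_1,f_2$, and the other units keep their values at $\bar\theta$. We restrict to it. Changing the sign of $\xi=(p,p',q,q')$ is a symmetry, and the set $\{\xi=0,\ \zeta=0\}$ is invariant. By uniqueness in (6), $\Psi$ vanishes where $\xi=0$.

The $x$-axis through $\bar\theta$ is invariant. Along it, put $g=1+\eta x^2$. To first order in $\xi$,
$$
G_{11}=g,\qquad G_{12}=xp+q',\qquad G_{21}=\eta(xp'+\sigma q),\qquad G_{22}=0 .
$$
So $\dot x=-gx$, and the variational equations are

$$
\begin{aligned}
\dot p&=-x(xp+q'), & \dot q&=-c^{-1}\big(gq'+\eta\sigma(xp'+\sigma q)\big),\\
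\dot p'&=-\eta x(xp'+\sigma q), & \dot q'&=-c\,(gq+xp+q').
\end{aligned}\tag{10}
$$

If $r=1$, the variable $p'$ is absent and $\sigma=0$.

For $\sigma=\eta=0$, consider formal linear forms
$$
\varphi=\sum_\nu x^\nu\big(\alpha_\nu q+\beta_\nu q'+\pi_\nu xp\big),
$$
where $\nu$ increases in steps of $2$. The coefficients of $x^\nu q$, $x^\nu q'$ and $x^{\nu+1}p$ in $-\dot\varphi$ are, respectively,

$$
\nu\alpha_\nu+c\beta_\nu,\qquad (\nu+c)\beta_\nu+\alpha_\nu/c+\pi_{\nu-2},\qquad (\nu+1)\pi_\nu+c\beta_\nu+\pi_{\nu-2}. \tag{11}
$$

Put $D(\nu)=\nu^2+c\nu-1$. Setting these three expressions to zero gives

$$
\alpha_\nu=-\frac{c\beta_\nu}{\nu},\qquad \beta_\nu=-\frac{\nu\,\pi_{\nu-2}}{D(\nu)},\qquad \pi_\nu=-\frac{(\nu-1)\,\pi_{\nu-2}}{D(\nu)} . \tag{12}
$$

### C.3 The case $r\ge2$

Fix an odd integer $N\ge5$ and put $c_N=1/N-N$. Let $\Phi_N$ be the coefficient of $x^{N-1}p'q'$ in $\Psi$.

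*Step 1: a nonzero residue for the cost (9).* The identities in this step are identities of rational functions of $(c,\sigma,\eta)$. For each fixed degree, all denominators are nonzero when $\sigma=\eta=0$ and $c$ is large and positive.

The flow conserves $|a_1|^2-|b_1|^2=4x\zeta+p^2-p'^2$. Substitute $\zeta=\Psi$. The result vanishes at $\xi=0$ and is even in $\xi$. Its quadratic part $\mathcal E(x,\xi)$ along the $x$-axis is therefore conserved by (10), and it equals $p^2-p'^2$ at $x=0$.

A conserved linear or quadratic form whose coefficients are power series in $x$ is determined by its value at $x=0$. Hence $\mathcal E=I^2-I'^2$, where $I$ and $I'$ are the conserved linear forms that equal $p$ and $p'$ at $x=0$. Direct differentiation shows that
$$
I_0=p+xq-(xq'+\sigma p')/c
$$
is conserved. So $I=I_0+\sigma I'/c$, and
$$
\mathcal E=I_0^2+2\sigma I_0I'/c+(\sigma^2/c^2-1)I'^2 .
$$

At $\sigma=0$ we have $I'=g^{-1/2}p'$, and at $\eta=0$ we have $I'=p'$. Thus
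$$
I'=g^{-1/2}p'+\sigma\eta\,\varphi+O(\sigma^2\eta,\ \sigma\eta^2).
$$
By (10), the form $\varphi$ vanishes at $x=0$ and satisfies $\dot\varphi=xq$ for the system with $\sigma=\eta=0$.

We solve for $\varphi$ with $\nu=1,3,5,\dots$. At $\nu=1$, the three expressions in (11) equal $-1,0,0$, and $\pi_{-1}=0$. This gives $\beta_1=1/c^2$ and $\pi_1=-1/(2c)$. For $\nu\ge3$ the recursion (12) applies, so
$$
\beta_N=\frac{N}{2c\,D(N)}\prod_{\nu=3,5,\dots,N-2}\frac{1-\nu}{D(\nu)} .
$$
The zero of $D(\nu)$ is $c=1/\nu-\nu$, and these zeros are distinct. Hence $\beta_N$ has a simple pole at $c_N$.

The coefficient of $\sigma\eta$ in $\mathcal E$ is $-2p'\varphi$, plus terms of degree at most $3$ in $x$. Since $\mathcal E-p^2+p'^2$ is the quadratic part of $4x\Psi$, we obtain

$$
\partial_\sigma\partial_\eta\Phi_N\big|_{\sigma=\eta=0}=-\beta_N/2 . \tag{13}
$$

*Step 2: which denominators can vanish.* The coefficient $\Phi_N$ has degree $N+1$. By (6), its poles with $c\ne0$ lie among the zeros of

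$$
(j+1)\gamma+k\cdot\lambda,\qquad j+|k|\le N+1, \tag{14}
$$

where $\lambda$ lists the eigenvalues of $M(c)$.

Consider (9) with $\sigma=\eta=0$. For each unit $i\ge2$, the pair $(a_i\cdot e_1,\,b_i\cdot f_1)$ contributes the two roots of $\lambda^2-c\lambda-1$. The other components of $b_i$ contribute $c$, and all remaining coordinates of $y$ contribute $0$. At $c=c_N$, the eigenvalues are therefore
$$
-N,\qquad 1/N,\qquad 1/N-N,\qquad 0 .
$$
Let $k_1,k_2,k_3$ count how often the first three occur in (14). If (14) vanishes, then $N$ divides $k_2+k_3$, which leaves two possibilities.

- If $k_2+k_3=N$, then $j\le1$ and $j+2=(k_1+k_3)N$. This is impossible for $N\ge5$.
- If $k_2+k_3=0$, then $j+1=k_1N$. This forces $j=N-1$ and $|k|\le2$.

The matrix $M$ always has the eigenvalue $0$. So every vanishing expression in (14) is a factor of
$$
\chi_N(c)=\det\big(M(c)\otimes I+I\otimes M(c)+N\gamma I\big).
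$$

Choose a small disk about $c_N$. By continuity, two things hold for all systems whose Taylor coefficients up to the relevant degree are close to the present ones. First, $\Phi_N$ has no pole on the boundary of the disk. Second, every pole of $\Phi_N$ inside the disk is a zero of $\chi_N$.

*Step 3: almost every $\omega$.* The contour integral of $\Phi_N$ around the disk depends analytically on those Taylor coefficients. By (13), it is nonzero for some small $\sigma$ and some small $\eta>0$. That cost corresponds to a regular parameter value $\omega_0$. Hence, for all $\omega$ in an open neighborhood of $\omega_0$, the function $\Phi_N(\cdot,\omega)$ has a pole at a nonzero root of $\chi_N(\cdot,\omega)$.

Write $\Phi_N$ in lowest terms as a rational function of $c$ over the field $\mathbb R(\omega)$. Clear all powers of $c$ from its denominator and from $\chi_N$. The resultant of these two polynomials vanishes on an open set of $\omega$, so it vanishes identically. They therefore have a nonconstant common factor over $\mathbb R(\omega)$. Consequently, for every $\omega$ outside a proper algebraic set, $\Phi_N(\cdot,\omega)$ has a pole at a nonzero root of $\chi_N(\cdot,\omega)$.

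Almost every $\omega$ avoids these algebraic sets for all $N$ at once. At a root of $\chi_N$, two eigenvalues of $M(c)$ sum to $-N\gamma$, so $\|M(c)\|\ge N|\gamma|/2$. On the other hand, $\|M(c)\|=O(|c|+|c|^{-1})$. As $N\to\infty$, the poles therefore leave every compact subset of $\mathbb C\setminus\{0\}$. This proves the first claim.

### C.4 The case $r=1$

For the cost (9) we have $h=1$, so $h\ne0$ for almost every $\omega$. The eigenvalues of the left side of (6) are
$$
\gamma(j+ks+1)\qquad\text{and}\qquad\gamma(j+ks+1/s),
$$
with integers $j,k\ge0$. The possible positions of the poles in $s$ thus do not depend on $\omega$. The Laurent coefficients at each such position are rational in $\omega$, and they depend continuously on the Taylor coefficients of the cost. It is therefore enough to find poles accumulating at $0$ and at $\infty$ for the cost (9) with $\eta=0$. Each of them persists for small $\eta>0$, and hence for almost every $\omega$.

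Now $c=s-1/s$ and $D(\nu)=(\nu+s)(\nu-1/s)$. We construct a conserved form $\varphi$ with exponents $\nu=1/s+2j$, $j\ge0$. At $\nu=1/s$, the three expressions in (11) vanish for
$$
\beta_{1/s}=1,\qquad \alpha_{1/s}=-cs,\qquad \pi_{1/s}=-\frac{c}{1+1/s}.
$$
The later terms are given by (12), with $D(1/s+2j)=2j(2j+s+1/s)$.

At $x=0$, the form $x^{-1/s}\varphi$ equals $(1+s^2)v$. Its kernel is an invariant field of planes along the $x$-axis. By uniqueness in (6), this field is tangent to the graph of $\Psi$.

Fix $j\ge2$, and let $s$ be either root $-j\pm\sqrt{j^2-1}$ of $2j+s+1/s$. Both roots are irrational. The earlier factors in (12) are therefore finite and nonzero there, and $\beta_\nu$ has a simple pole for $\nu=1/s+2j$. The coefficient of $x^{2j}y_0$ in $x^{-1/s}\varphi$ is
$$
\frac{\alpha_\nu}{cs}+\beta_\nu=\Big(1-\frac1{\nu s}\Big)\beta_\nu .
$$
At the root, $\nu=-s$, so the factor in parentheses is $1+s^{-2}\ne0$. All terms of lower order in $x$ are regular there.

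Solving $\varphi=0$ for $v$ shows that the coefficient of $x^{2j}y_0$ in the $v$-component of $\Psi$ has a pole at both roots. As $j\to\infty$, one root tends to $0$ and the other to $-\infty$. This proves the second claim. ∎
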